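# The Mixing Time of Gibbs Sampling for Gaussian Sensor Subset Selection Is Governed by the Process Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling has been proposed for choosing which of $N$ sensors to activate, with energy equal to the mean-squared error plus a price $\lambda$ per active sensor. The available convergence bound is exponential in $N$. We consider a $q$-dimensional Gaussian process with known law, observed by linear sensors with independent white Gaussian noises. For every such network and every inverse temperature $\beta$, the relaxation time of the sampler is at most $N^{O(q)}e^{(2q+4)\beta\lambda}$. No condition is placed on the gains or precisions of the sensors. In the worst case the coefficient of $\beta\lambda$ is at least $q-1$. For fixed $q$ and a mean budget of at least $4q$ sensors, the sampler therefore mixes in polynomial time, from the all-on configuration, at a temperature where its stationary error is within any fixed factor $1+\epsilon$ of the best mixture of subsets. A convergence rate for logarithmic cooling also follows. A second theorem covers every convex energy of $D$ linear statistics that grows at rate at most $\tau$ in each coordinate. Its bound is $(3N)^{4D+6}e^{(D+1)\tau}$, and the coefficient $D+1$ is optimal to within two.

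## I. Introduction

A sensor network saves energy and bandwidth by reading only some of its sensors. The best subset is hard to find, because the worth of a sensor depends on which others are on. Gibbs sampling is a simple way to search: one sensor at a time reconsiders whether to be active.

Chattopadhyay and Mitra [1] built their tracking algorithms on this step in order to avoid a search over $2^N$ subsets. Their analysis guarantees convergence after about $N^{N+1}e^{\beta N\Delta}$ steps, where $\Delta$ is the range of the energy. This is longer than the search it replaces. They also note that they know no closed-form rate for the annealed sampler.

This paper shows that the exponents are set by the dimension of the tracked process, whatever the size of the network and the quality of its sensors.

### A. Related Literature

Earlier work falls into two groups: (i) algorithms for sensor selection, and (ii) mixing bounds for Markov chains on subsets.

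In the first group, the Gibbs approach of [1] was carried over to Markov chains with unknown dynamics in [2]. The mean-squared error (MSE) is not supermodular, and local search can stop at arbitrarily bad subsets [3]. For Kalman filtering in unbounded dimension, constant-factor approximation is NP-hard [4]. In the static problem with a budget large compared with the dimension, rounding a convex relaxation gives near-optimal subsets [5], [6]. As optimizers in that regime, these methods have better running-time bounds than ours. They say nothing about the dynamics of the sampler.

In the second group, fast mixing is known for determinantal weights [7]. For quadratic energies it is known under spectral conditions [8], [9], and in the presence of certain strong antiferromagnetic terms [10], [11]. The MSE is not quadratic, and one sensor can change it by an arbitrarily large multiple of $\lambda$, so these results do not apply.

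The closest work is that of Morris and Sinclair [12]. They proved polynomial mixing of the random walk on solutions of any fixed number of knapsack constraints, using paths that are both balanced and almost uniform. We keep these two requirements and meet them by a different construction, which handles general convex energies with an exponent linear in the dimension. For knapsack constraints, a linear exponent was known for a non-local sampler based on dynamic programming [13].

Several other ideas are borrowed. Flows with complementary configurations come from [14], [15]. Random linear objectives appear in [16], and the maximum-entropy calculation in Lemma 1 is in the spirit of [17]. Deleting sensors according to leverage comes from [18], [19]. For scalar sensors and a static process, a rounding like that of Lemma 4 is given by the determinantal law of [20]. Comparing a convex energy with a linear tilt was used for Ising models in [21].

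### B. Our Contribution

1. For every convex energy of $D$ linear statistics that grows at rate at most $\tau$ in each coordinate, the relaxation time is at most $(3N)^{4D+6}e^{(D+1)\tau}$ (Theorem 1). Hard constraints are allowed.
2. For the MSE of a $q$-dimensional Gaussian process, where $D$ can be $q(q+1)/2$, the relaxation time is at most $N^{O(q)}e^{(2q+4)\beta\lambda}$. No energy barrier exceeds $(q+2)\lambda$ (Theorem 2).
3. Barriers arbitrarily close to $(q-1)\lambda$ occur (Theorem 3). The largest possible barrier is thus determined to within $3\lambda$.
4. For mean budgets of at least $4q$ sensors, relative accuracy $\epsilon$ is compatible with relaxation time $N^{O(q/\epsilon)}$ (Theorem 4).
5. Logarithmic cooling with a constant at most $1/((8q+16)\lambda)$ follows its Gibbs distribution at a polynomial rate in time. The order $1/(q\lambda)$ cannot be improved (Theorem 5).

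### C. Organization

Section II gives the model. Section III treats general convex energies, and Section IV treats the MSE. Section V applies the bounds to the constrained problem and to annealing. Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Network, data and sensing model

There are $N\ge2$ sensors. A configuration $B\in\{0,1\}^N$ is identified with its set of active sensors, and $|B|$ is their number.

The vectors $X(1),\dots,X(T)\in\mathbb R^q$ are jointly Gaussian with a known law and nonsingular covariance. When active, sensor $k$ reports
$$z_k(t)=H_kX(t)+n_k(t),\qquad n_k(t)\sim\mathcal N(0,R_k),\quad R_k\succ0 .$$
The reports may have any dimension. The noises are independent of the process, across sensors and across time. For $w\in\mathbb R_+^N$ put
$$M_k=H_k^{\top}R_k^{-1}H_k,\qquad S(w)=\sum_k w_kM_k .$$

Let $\Sigma_t$ be the covariance of $(X(1),\dots,X(t))$, and let $W_t$ be the projection onto its last block. Define
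$$f(w)=\frac1T\sum_{t=1}^T\operatorname{tr}\Big[W_t\big(\Sigma_t^{-1}+I_t\otimes S(w)\big)^{-1}\Big]. \tag{1}$$
Then $f(B)$ is the time-averaged MSE of the optimal filter when $B$ is used throughout. For an i.i.d. process with covariance $\Sigma$, this is $\operatorname{tr}(\Sigma^{-1}+S(B))^{-1}$.

The function $f$ is smooth, convex and nonincreasing in each coordinate. It also satisfies $f(w/2)\le2f(w)$.

### B. The selection problem

For a mean budget $\bar N$, let
$$\mathrm{OPT}(\bar N)=\min\{\mathbb E_\nu f(B):\ \mathbb E_\nu|B|\le\bar N\},$$
where $\nu$ ranges over laws on configurations. For an i.i.d. process this is the value of problem (P1) of [1]. For $\lambda,\beta>0$, the relaxed cost and its Gibbs distribution are
$$h(w)=f(w)+\lambda\sum_kw_k,\qquad \pi_\beta(B)=e^{-\beta h(B)}/Z_\beta .$$
Let $\Delta$ be the range of $h$ on $\{0,1\}^N$.

### C. The sampler

> **Algorithm 1** ([1]). Given a law $\pi\propto e^{-g}$ on configurations, repeat the following step. Choose a sensor uniformly, and redraw its state from its conditional law under $\pi$ given all the others.

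The transition kernel is reversible and positive semidefinite. Its relaxation time $t_{\rm rel}$ is the inverse of its spectral gap. With $d_V$ denoting total variation distance,
$$d_V(\text{law of }B(t),\pi)\le\pi(B(0))^{-1/2}e^{-t/t_{\rm rel}}. \tag{2}$$

For $\pi=\pi_\beta$, every start has $\ln(1/\pi(B(0)))\le N+\beta\Delta$. The all-on start minimizes $f$, so it has $\ln(1/\pi(B(0)))\le N(1+\beta\lambda)$.

We write $\mathcal H$ for entropy in nats. For $x\in[0,1]^N$, let $\mu_x$ be the product Bernoulli law with means $x$, and put $\mathcal H(x)=\mathcal H(\mu_x)$.

## III. Gibbs Sampling with a Convex Energy of Low Rank

### A. The main result

**Theorem 1.** *Let $v_1,\dots,v_N\in\mathbb R^D$ and $b\in\mathbb R^N$, and let $\Psi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ be convex. On $[0,1]^N$ define*
$$g(x)=\Psi\Big(\sum_kx_kv_k\Big)+b\cdot x .$$
*Suppose that $g$ is finite at some configuration and that, for some $\tau\ge0$,*
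$$g(x')\le g(x)+\tau\sum_k(x'_k-x_k)\qquad\text{whenever }x\le x' . \tag{3}$$
*Then Algorithm 1, on the configurations of finite energy, has*
$$t_{\rm rel}\le(3N)^{4D+6}\,e^{(D+1)\tau}.$$

*Proof:* See Appendix C.

**Remark 1.** Condition (3) is one-sided: switching a sensor off may raise the energy by any amount. It holds with $\tau=\beta\lambda$ for $g=\beta h$. It still holds if $f$ is replaced by any convex function of $S$ that is nonincreasing in the semidefinite order. Examples are the largest eigenvalue and the log-determinant of the error covariance. In all these cases $D=\dim\operatorname{span}\{M_k\}\le q(q+1)/2$.

**Corollary 1.** *Let $\mathcal K\subseteq\mathbb R^D$ be convex and closed under adding nonnegative multiples of each $v_k$. If the set $\{B:\sum_kB_kv_k\in\mathcal K\}$ is nonempty, Algorithm 1 for the uniform law on it has $t_{\rm rel}\le(3N)^{4D+6}$.*

*Proof:* Take $\Psi=0$ on $\mathcal K$ and $+\infty$ elsewhere, with $b=0$ and $\tau=0$. ∎

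This covers the subsets that meet a specification $S(B)\succeq S_0$. After exchanging $0$ and $1$, it also covers $D$ knapsack constraints with nonnegative weights.

### B. Balanced random paths

To join two configurations, we keep the linear statistics exactly on the segment between their two values, so that convexity controls the energy. This requires fractional coordinates. By (3), a few of them can be rounded up cheaply. The difficulty is to keep their number small while spreading the paths over the cube.

Let $a_1,\dots,a_n$ span $\mathbb R^r$, and suppose that some linear functional equals $1$ on all of them. Put
$$\mathcal P_t=\Big\{x\in[0,1]^n:\ \sum_kx_ka_k=t\sum_ka_k\Big\},\qquad0\le t\le1 .$$
Points of $\mathcal P_t$ have coordinate sum $tn$. Hence $\mathcal P_0=\{\mathbf 0\}$ and $\mathcal P_1=\{\mathbf 1\}$.

A *label* is a pair $(F,A)$ of disjoint index sets with $|F|=r$. A point *fits* the label if it equals $1$ on $A$ and $0$ outside $A\cup F$.

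**Lemma 1.** *There is a random curve $x(t)\in\mathcal P_t$, and a random division of $[0,1]$ into at most $n^r$ consecutive closed intervals, with two properties:*

*(i) Each interval carries a label that $x(t)$ fits throughout the interval.*

*(ii) Each label $(F,A)$ is used with probability at most $2(4en^2)^r\big/\binom n{|A|}$.*

*Proof:* See Appendix B.

**Remark 2.** The curve minimizes one random linear objective over $\mathcal P_t$ as $t$ varies. The coefficients are logistic. With this choice, the probability of a label becomes, apart from $r$ factors, a likelihood in an exponential family whose sufficient statistic is constant on $\mathcal P_t$.

## IV. Gibbs Sampling with the Mean-Squared Error

For the MSE, Theorem 1 gives exponents of order $q^2$. This section reduces them to order $q$.

### A. Deleting one sensor

Define the leverage of sensor $k$ at $w$ by $\ell_k(w)=w_k\operatorname{tr}(S(w)^+M_k)$, where $+$ denotes the pseudoinverse. Let $w^{-k}$ be $w$ with its $k$-th entry set to zero.

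**Lemma 2.** *For all $w\in\mathbb R_+^N$, we have $\sum_k\ell_k(w)\le q$ and*
$$(1-\ell_k(w))_+\,\big[f(w^{-k})-f(w)\big]\le-w_k\,\partial_kf(w). \tag{4}$$

*Proof:* See Appendix D.

### B. The main result

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every network of Section II and all $\beta,\lambda>0$.*

*(a) Algorithm 1 for $\pi_\beta$ has $t_{\rm rel}\le N^{Cq}\,e^{(2q+4)\beta\lambda}$.*

*(b) Any two configurations $B,B'$ are joined by a path of single switches on which $h\le\max\{h(B),h(B')\}+(q+2)\lambda$.*

*Proof:* See Appendices E and F.

**Remark 3.** The bounds do not involve the horizon $T$, the law of the process, or the matrices $H_k$ and $R_k$. By continuity they pass to finite pointwise limits of $f$ on $\{0,1\}^N$. In particular, they hold for the steady-state Kalman error of a stable Gauss–Markov process with nonsingular process noise.

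### C. A lower bound

**Theorem 3.** *Let $N\ge q\ge2$, $\lambda>0$ and $0<\epsilon<1$. There is a network of $N$ scalar sensors observing an i.i.d. process, with $\dim\operatorname{span}\{M_k\}=q$, such that for every $\beta>0$*
$$t_{\rm rel}\ge\tfrac12e^{(q-1-\epsilon)\beta\lambda}.$$
*In this network there is a nonoptimal configuration from which every path to an optimal one raises $h$ by at least $(q-1-\epsilon)\lambda$.*

*Proof:* See Appendix G.

**Remark 4.** The example has $D=q$. Hence the coefficient $D+1$ in Theorem 1 cannot be lowered below $D-1$, even for the MSE.

## V. The Constrained Problem and Annealing

### A. Accuracy at a fixed temperature

**Theorem 4.** *Let $0<\epsilon\le1$ and $\beta\lambda=8\ln(eN)/\epsilon$. Then $t_{\rm rel}\le N^{O(q/\epsilon)}$. If $\bar N:=\mathbb E_{\pi_\beta}|B|\ge4q$, then*
$$\mathbb E_{\pi_\beta}f(B)\le(1+\epsilon)\,\mathrm{OPT}(\bar N).$$
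*If all $H_k\ne0$, every $\bar N\in[4q,N)$ arises from some pair $(\beta,\lambda)$ with this product.*

*Proof:* See Appendix H.

**Remark 5.** By (2), the sampler started with all sensors on is within distance $\delta$ of this law after $N^{O(q/\epsilon)}\ln(2/\delta)$ steps.

### B. Convergence rate under logarithmic cooling

> **Algorithm 2** ([1]). At time $t$, take one step of Algorithm 1 for $\pi_{\beta(t)}$, where $\beta(t)=\beta_0\ln(1+t)$.

Convergence is proved in [1], without a rate, when $\beta_0N\Delta<1$.

**Theorem 5.** *If $\beta_0\lambda\le1/(8q+16)$, then for every start and every $t\ge1$,*
$$d_V\big(\text{law of }B(t),\pi_{\beta(t)}\big)\le N^{O(q)}(1+\beta_0\Delta)^3\,\frac{\ln^2(1+t)}{\sqrt{1+t}} .$$
*If $N\ge q\ge2$ and $\beta_0\lambda>1/(q-1)$, there are a network and a start from which, with positive probability, Algorithm 2 never visits a minimizer of $h$.*

*Proof:* See Appendix I.

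## VI. Conclusions

For linear Gaussian sensing with independent noises, the Gibbs sampler has relaxation time $(Ne^{\beta\lambda})^{O(q)}$, and the dependence on $q\beta\lambda$ is unavoidable. The same form of bound holds for every monotone convex criterion, with $q$ replaced by the dimension of the span of the information matrices.

We have not shown that the factor $N^{O(q)}$ is necessary. The best coefficient of $\beta\lambda$ in Theorem 2(a) lies between $q-1$ and $2q+4$. Unknown models and the online update of $\lambda$ are not treated.

## Appendix A: A Flow Bound

Both upper bounds use the following form of the method of [14], [15].

**Lemma 3.** *Let $\rho$ be a law on configurations. For each ordered pair $B\ne B'$ in the support of $\pi$, take a random path of at most $L$ single switches from $B$ to $B'$. Give each visited configuration $G$ a partner $G'$. Suppose that:*

*(i) $\pi(B)\pi(B')\le\Lambda\,\pi(G)\rho(G')$ always holds;*

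*(ii) $\sum_{B,B'}\mathbb P_{B,B'}\big((G,G')\text{ occurs}\big)\le\Gamma$ for every $(G,G')$.*

*Then $t_{\rm rel}\le NL\Lambda\Gamma$.*

*Proof.* Summing over partners gives
$$\sum_{B,B'}\pi(B)\pi(B')\,\mathbb P_{B,B'}(G\text{ is visited})\le\Lambda\Gamma\pi(G).$$
An edge $\{G_1,G_2\}$ has capacity
$$Q=\frac{\pi(G_1)\pi(G_2)}{N(\pi(G_1)+\pi(G_2))}\ge\frac{\min_i\pi(G_i)}{2N}.$$
After loops are erased, the load on this edge is therefore at most $2N\Lambda\Gamma Q$. For any function $\varphi$, Cauchy–Schwarz along the paths gives
$$\operatorname{Var}_\pi\varphi=\frac12\sum_{B,B'}\pi(B)\pi(B')(\varphi(B)-\varphi(B'))^2\le NL\Lambda\Gamma\sum_{\{G_1,G_2\}}Q\,(\varphi(G_1)-\varphi(G_2))^2 .$$
The last sum is the Dirichlet form. ∎

## Appendix B: Proof of Lemma 1

Let $\sigma(s)=1/(1+e^{-s})$, and let $\xi_1,\dots,\xi_n$ be independent with distribution function $\sigma$. Each $\sigma(\xi_k)$ is uniform. Hence the event $\mathcal E$ that all of them lie in $[\frac1{4n},1-\frac1{4n}]$ has probability at least $1/2$. We use $\xi$ conditioned on $\mathcal E$.

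**The curve.** Call $F$ a basis if $(a_k)_{k\in F}$ is a basis of $\mathbb R^r$. Let $y_F$ solve $y_F\cdot a_k=\xi_k$ for $k\in F$. Almost surely no such equality holds for $k\notin F$. Put
$$A_F=\{k\notin F:\ \xi_k<y_F\cdot a_k\}.$$
Let $I_F$ be the set of $t$ for which some point of $\mathcal P_t$ fits $(F,A_F)$. It is a projection of a polytope, so it is a closed interval or empty.

On $\mathcal P_t$, the objective $\xi\cdot x$ differs by a constant from $\sum_k(\xi_k-y_F\cdot a_k)x_k$. For $t\in I_F$, its minimizers are thus exactly the points that fit $(F,A_F)$. There is only one such point, because $F$ is a basis.

Each $\mathcal P_t$ contains $t\mathbf 1$. A feasible linear program with bounded variables and constraints of full row rank has a basis that is both primal and dual feasible. Hence every $t$ lies in some $I_F$.

Let $x(t)$ be the unique minimizer of $\xi\cdot x$ on $\mathcal P_t$. The intervals $I_F$ number at most $n^r$ and cover $[0,1]$. They yield the required division, with labels $(F,A_F)$.

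**The probability of a label.** Fix $(F,A)$. It can be used only if $F$ is a basis and some $x\in\mathcal P_t$ fits it for some $t$. This condition does not involve $\xi$. Fix such an $x$ and $t$.

Put $s_k=y_F\cdot a_k$. Before conditioning on $\mathcal E$,
$$\mathbb P\big(A_F=A\mid(\xi_k)_{k\in F}\big)=\prod_{k\notin F}\sigma(s_k)^{x_k}(1-\sigma(s_k))^{1-x_k}.$$
Since $x\in\mathcal P_t$, we have $\sum_kx_ks_k=t\sum_ks_k$. The same product taken over all $k$ therefore equals
$$\exp\sum_k\big[ts_k-\ln(1+e^{s_k})\big]\le e^{-n\mathcal H(t)}.$$
For $k\in F$ we have $s_k=\xi_k$, so on $\mathcal E$ each of the $r$ extra factors is at least $1/(4n)$. It follows that
$$\mathbb P(A_F=A\mid\mathcal E)\le2(4n)^re^{-n\mathcal H(t)}.$$

Finally, $|A|\le nt\le|A|+r$. The binary entropy satisfies $|\mathcal H(t)-\mathcal H(t')|\le\mathcal H(|t-t'|)$ and $\mathcal H(s)\le s\ln(e/s)$. Hence
$$n\mathcal H(t)\ge n\mathcal H(|A|/n)-r\ln(en)\ge\ln\binom n{|A|}-r\ln(en).$$
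This proves (ii). ∎

## Appendix C: Proof of Theorem 1

Fix $B\ne B'$ of finite energy. Let $J$ be the set on which they differ, and let $n=|J|$. Apply Lemma 1 to the vectors
$$a_k=\big(1,(B'_k-B_k)v_k\big),\qquad k\in J,$$
inside their span, which has dimension $r\le D+1$.

Define $y(t)\in[0,1]^N$ by $y_k(t)=B_k+x_k(t)(B'_k-B_k)$ on $J$ and $y_k(t)=B_k$ elsewhere. Put $y'(t)=B+B'-y(t)$. The statistics of $y(t)$ equal those of $(1-t)B+tB'$, and the statistics of $y'(t)$ equal those of $tB+(1-t)B'$. Convexity gives
$$g(y(t))+g(y'(t))\le g(B)+g(B'). \tag{5}$$

**The path.** Take the intervals of Lemma 1 in order. For an interval $[t_1,t_2]$ with label $(F,A)$, start at $\lceil y(t_1)\rceil$ and switch on the rest of $F$, one sensor at a time. Then switch off sensors of $F$ until $\lceil y(t_2)\rceil$ is reached. The whole path runs from $B$ to $B'$ and has length at most $2rn^r$.

Every configuration $G$ on this piece satisfies $G\ge y(t)$ for $t=t_1$ or $t=t_2$, and equals $y(t)$ outside $F$. Let its partner $G'$ equal $1$ on $F$ and $y'(t)$ outside $F$. For $k\in F$,
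$$(G_k-y_k(t))+(G'_k-y'_k(t))=G_k\le1 .$$
By (3) and (5), $g(G)+g(G')\le g(B)+g(B')+r\tau$. In particular the path has finite energy. Condition (i) of Lemma 3 holds with $\rho=\pi$ and $\Lambda=e^{(D+1)\tau}$.

**The count.** Write $d=D+1$, and fix $(G,G')$. There are at most $(N+1)^d$ choices of $F$. The sum $B+B'$ equals $1$ on $F$ and $G+G'$ outside $F$, so $F$ determines $J$.

The pair $(B,B')$ is then determined by $A$ and the values of $B$ on $F$. Indeed, outside $F$, the configuration $B$ is $G$ with the sensors of $A$ switched. Since $\sum_{A\subseteq J}1/\binom n{|A|}=n+1$, Lemma 1(ii) gives
$$\Gamma\le(N+1)^{d+1}\,2^{d+1}(4eN^2)^d .$$
With $L=2dN^d$, Lemma 3 yields
$$t_{\rm rel}\le8d(16e)^dN^{4d+2}e^{d\tau}\le(3N)^{4d+2}e^{d\tau}.$$
The last step uses $d\le1.5^d$ and $24e<81$. ∎

## Appendix D: Proof of Lemma 2

Write $S=S(w)$. Then $\sum_k\ell_k=\operatorname{tr}(S^+S)\le q$.

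The range of $w_kM_k$ lies in that of $S$. The matrix $(S^+)^{1/2}w_kM_k(S^+)^{1/2}$ is positive semidefinite with trace $\ell_k$. Hence $w_kM_k\preceq\ell_kS$.

If $\ell_k\ge1$, then (4) holds because $\partial_kf\le0$. Suppose $\ell_k<1$, and consider one term of (1). Put
$$P=(\Sigma_t^{-1}+I_t\otimes S)^{-1},\qquad V=P^{1/2}(I_t\otimes w_kM_k)P^{1/2}.$$
Then $0\preceq V\preceq\ell_kI$, so $(I-V)^{-1}-I\preceq V/(1-\ell_k)$. Deleting sensor $k$ raises this term by
$$\operatorname{tr}\big[W_tP^{1/2}((I-V)^{-1}-I)P^{1/2}\big]\le\frac{\operatorname{tr}[W_tP^{1/2}VP^{1/2}]}{1-\ell_k}.$$
The numerator equals $-w_k\partial_k\operatorname{tr}(W_tP)$. Averaging over $t$ proves (4). ∎

## Appendix E: Domination by a Product Law

**Lemma 4.** *Let $0<\theta_0\le1$, and let $x\in[0,1]^N$ have all its nonzero entries at least $\theta_0$. There is a law $\nu$ on configurations with*
$$\mathbb E_\nu f(B)\le f(x),\qquad\mathbb E_\nu B_k\ge x_k\ \text{ for all }k,\qquad\mathbb E_\nu|B|\le\sum_kx_k+q,\qquad\nu\le\theta_0^{-q}\mu_x .$$

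*Proof.* Let a level $\theta$ rise from $\theta_0$ to $1$. Initially the sensors with $x_k>0$ are alive. A live sensor has weight $w_k=\max(x_k,\theta)$, and a dead one has weight $0$. A live sensor is *exposed* if $x_k\le\theta$. Each exposed sensor dies at rate $(1-\ell_k(w))_+/\theta$. At $\theta=1$ the weights form a configuration. Let $\nu$ be its law.

An exposed sensor has $w_k=\theta$. Its contribution to the drift of $f(w)$ is
$$\partial_kf(w)+\frac{(1-\ell_k)_+}{\theta}\big[f(w^{-k})-f(w)\big],$$
which is nonpositive by (4). The drift of its own weight is $1-(1-\ell_k)_+=\min(\ell_k,1)$. These weight drifts are nonnegative and sum to at most $q$. This proves the first three claims.

If exposed sensors died at rate $1/\theta$ instead, they would survive independently with probabilities $x_k$. Relative to that process, ours has density
$$\prod_{\text{deaths}}(1-\ell_k)_+\cdot\exp\int_{\theta_0}^1\sum_{k\text{ exposed}}\min(\ell_k,1)\,\frac{d\theta}\theta\le\theta_0^{-q}.$$
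This proves the last claim. ∎

**Lemma 5.** *Let $K=e^2N^{2q}e^{(q+1)\beta\lambda}$. There is $\bar x\in(0,1)^N$ such that $\pi_\beta\le K\mu_{\bar x}$ and*
$$0\le\beta\lambda+\operatorname{logit}\bar x_k\le\beta\lambda+\ln N\qquad\text{for all }k.$$

*Proof.* Let $x$ minimize $\beta h-\mathcal H$ over $[0,1]^N$, with value $\Phi$. The entropy has infinite slope at the boundary, so $x$ is interior, and
$$\operatorname{logit}x_k=-\beta\,\partial_kh(x)\ge-\beta\lambda .$$
We use the identity
$$\ln\mu_x(B)=-\mathcal H(x)+\sum_k(B_k-x_k)\operatorname{logit}x_k. \tag{6}$$
The tangent plane of $h$ at $x$ lies below $h$. With (6), this gives
$$e^{-\beta h(B)}\le e^{-\Phi}\mu_x(B). \tag{7}$$

It remains to bound $Z_\beta$ from below. Put $x'_k=\max(x_k,1/N)$. Then $h(x')\le h(x)+\lambda$ and $\mathcal H(x')\ge\mathcal H(x)$. Let $\nu$ be the law from Lemma 4 for $x'$, with $\theta_0=1/N$. It satisfies $\mathbb E_\nu h\le h(x)+(q+1)\lambda$.

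The numbers $d_k=\mathbb E_\nu B_k-x'_k$ satisfy $0\le d_k\le1-x'_k$ and $\sum_kd_k\le q$. Also $\operatorname{logit}x'_k\le\ln N+1/(N(1-x'_k))$. Using $\nu\le N^q\mu_{x'}$ and (6) for $x'$,
$$-\mathcal H(\nu)\le q\ln N-\mathcal H(x')+\sum_kd_k\operatorname{logit}x'_k\le2q\ln N+1-\mathcal H(x).$$
The Gibbs variational principle now gives
$$\ln Z_\beta\ge\mathcal H(\nu)-\beta\,\mathbb E_\nu h\ge-\Phi-2q\ln N-1-(q+1)\beta\lambda .$$
Together with (7), this shows $\pi_\beta\le(K/e)\mu_x$.

Finally put $\bar x_k=\min(x_k,N/(N+1))$. Then $\mu_x\le(1+1/N)^N\mu_{\bar x}\le e\mu_{\bar x}$, and the bounds on the logits hold. ∎

## Appendix F: Proof of Theorem 2

Steps 1 and 2 apply to any function
$$U(w)=\beta f(w)+c\cdot w+\text{constant},\qquad0\le c_k\le\tau .$$
Such a $U$ is convex, and raising a coordinate by $s$ raises it by at most $s\tau$. Write $c(A)=\sum_{k\in A}c_k$.

Fix $B\ne B'$, and put $O=B\cap B'$. Pad $B\setminus B'$ and $B'\setminus B$ with distinct dummy sensors to obtain disjoint sets $J$ and $J'$, each of size $n=N+q$. Dummies have $M_k=0$ and $c_k=0$, and are ignored in configurations.

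### 1) Thinning one side

We construct sets $J=A_N\supset A_{N-1}\supset\dots\supset A_1$ with $|A_j|=j+q$. Put
$$w^{(j)}=\mathbf 1_O+\frac Nj\mathbf 1_{A_j},\qquad Y_j=U(w^{(j)})-\frac Nj\,q\tau .$$
Thus $Y_N=U(B)-q\tau$.

Given $A_j$ with $j\ge2$, let $\hat w=\mathbf 1_O+\frac N{j-1}\mathbf 1_{A_j}$. Delete $k\in A_j$ with probability $p_k$ proportional to $(1-\ell_k(\hat w))_+$. These numbers sum to at least $|A_j|-q=j$, so
$$p_k\le(1-\ell_k(\hat w))_+/j\le1/j . \tag{8}$$
By (4), and then by convexity,
$$\mathbb E\big[f(w^{(j-1)})\mid A_j\big]\le f(\hat w)-\frac1j\sum_{k\in A_j}\hat w_k\,\partial_kf(\hat w)\le f(w^{(j)}).$$
The second inequality holds because $w^{(j)}$ is $\hat w$ with its entries on $A_j$ multiplied by $1-1/j$.

The numbers $1/j-p_k$, for $k\in A_j$, are nonnegative and sum to $q/j$. Hence $\sum_kp_kc_k\ge(c(A_j)-q\tau)/j$, and
$$\mathbb E\big[c(A_{j-1})-q\tau\mid A_j\big]\le\frac{j-1}j\big(c(A_j)-q\tau\big).$$
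The two bounds show that $Y_N,Y_{N-1},\dots,Y_1$ is a supermartingale.

Construct $A'_j$, $w'^{(j)}$ and $Y'_j$ from $J'$ in the same way, independently.

### 2) The path

For $1\le j\le N$ put $j'=N+1-j$ and $G_j=O\cup A_j\cup A'_{j'}$. The path has three parts.

- From $B$, add the $q+1$ elements of $A'_1$ to reach $G_N$.
- Pass from each $G_j$ to $G_{j-1}$ by one addition followed by one deletion.
- From $G_1$, delete the $q+1$ elements of $A_1$ to reach $B'$.

The elements of $A_1$ and $A'_1$ are taken in uniformly random orders. Each real sensor switches at most once, so the length is at most $N$.

Suppose that, for some $\delta\ge0$,
$$\max_jY_j\le Y_N+\delta\qquad\text{and}\qquad\max_jY'_j\le Y'_N+\delta . \tag{9}$$
Let $\alpha=j/(N+1)$. The point $\alpha w^{(j)}+(1-\alpha)w'^{(j')}$ equals $1$ on $O$ and $N/(N+1)$ on $A_j\cup A'_{j'}$. Raising it to $G_j$ costs at most $\tau$. By convexity,
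$$U(G_j)\le\alpha Y_j+(1-\alpha)Y'_{j'}+2q\tau+\tau\le\alpha U(B)+(1-\alpha)U(B')+\delta+(q+1)\tau .$$
One further addition costs at most $\tau$. So every configuration $G$ in the middle part satisfies
$$U(G)\le\alpha U(B)+(1-\alpha)U(B')+\delta+(q+2)\tau \tag{10}$$
for some $\alpha\in[\frac1{N+1},\frac N{N+1}]$. On the first and last parts,
$$U(G)\le\max\{U(B),U(B')\}+(q+1)\tau . \tag{11}$$

### 3) Proof of (b)

Take $U=\beta h$ and $\tau=\beta\lambda$. At each step of a supermartingale, some outcome does not increase it. Choosing such outcomes gives (9) with $\delta=0$. Then (10) and (11) prove (b).

### 4) Good paths are likely

For (a), write $\pi=\pi_\beta$, and take $K$ and $\rho=\mu_{\bar x}$ from Lemma 5. Put
$$\tau=\beta\lambda+\ln N,\qquad c_k=\beta\lambda+\operatorname{logit}\bar x_k .$$
Choose the constant in $U$ so that
$$\pi(G)=K\rho(G)e^{-U(G)} \tag{12}$$
for all configurations $G$. By Lemma 5, $U\ge0$ on configurations. Set
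$$u=U(B)+U(B'),\qquad\delta=\tau+\frac u{N+1}.$$

We first bound how far $Y_j$ can fall. Let $\tilde B=B\cup B'$. Since $U(\tilde B)\ge0$, both $\beta(f(B)-f(\tilde B))$ and $\beta(f(B')-f(\tilde B))$ are at most $u+N\tau$.

On real sensors, $w^{(j)}\le B'+N(\tilde B-B')$. Monotonicity, and convexity along the line through $B'$ and $\tilde B$, give
$$f(w^{(j)})\ge f(\tilde B)-(N-1)\big(f(B')-f(\tilde B)\big).$$
Therefore
$$Y_N-Y_j\le N(u+N\tau)+N\tau+Nq\tau\le\kappa\delta,\qquad\kappa:=N(N+q+1).$$

The process $Y_j-Y_N+\kappa\delta$ is thus a nonnegative supermartingale that starts at $\kappa\delta$. By the maximal inequality, it stays below $(\kappa+1)\delta$ with probability at least $1/(\kappa+1)$. The same holds for $Y'$. Hence (9) has probability at least $(\kappa+1)^{-2}$.

We use the path conditioned on (9). By (10), (11) and $U(B),U(B')\ge0$, every configuration $G$ on it has
$$U(G)\le u+(q+3)\tau .$$
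Give $G$ the partner $G'=B+B'-G$. As $\rho$ is a product law, $\rho(B)\rho(B')=\rho(G)\rho(G')$. By (12),
$$\pi(B)\pi(B')=K^2\rho(G)\rho(G')e^{-u}\le Ke^{(q+3)\tau}\,\pi(G)\rho(G').$$
So condition (i) of Lemma 3 holds with $\Lambda=e^2N^{3q+3}e^{(2q+4)\beta\lambda}$.

### 5) The paths are spread out

The path is determined by the order in which $J$ is switched off and the order in which $J'$ is switched on. Before conditioning, (8) shows that each order has probability at most $1/(N!\,(q+1)!)$. This is at most $(N+1)^q$ times the uniform probability $1/n!$. After conditioning, the pair of orders has density at most
$$(\kappa+1)^2(N+1)^{2q}$$
with respect to two independent uniform orders.

For $0\le m\le n$, let $G^\circ_m$ consist of $O$, the last $m$ elements of $J$, and the first $n-m$ elements of $J'$. At every point of the path, between $n$ and $n+q+2$ elements of $J\cup J'$ are on. Thus every configuration on the path is within Hamming distance $q+2$ of some $G^\circ_m$.

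Put $s=m/n$. Under uniform orders, $G^\circ_m$ can be generated as follows. Keep each element of $J$ independently with probability $s$, and each element of $J'$ with probability $1-s$. Then condition on the two counts being $m$ and $n-m$. These counts are the modes of their binomial laws, so the conditioning event has probability at least $(n+1)^{-2}$. For any configuration $G^\circ$, it follows that
$$\mathbb P_{\rm unif}(G^\circ_m=G^\circ)\le(n+1)^2\prod_{k:\,B_k\ne B'_k}\big(s\,\mathbb 1\{G^\circ_k=B_k\}+(1-s)\,\mathbb 1\{G^\circ_k\ne B_k\}\big).$$

Now fix $(G,G')$. This fixes $B+B'=G+G'$. Over all pairs $(B,B')$ with this sum, the product above sums to $1$. There are $n+1$ values of $m$, and at most $(N+1)^{q+2}$ configurations $G^\circ$ within distance $q+2$ of $G$. Hence condition (ii) of Lemma 3 holds with
$$\Gamma=(\kappa+1)^2(N+1)^{3q+2}(n+1)^3=N^{O(q)}.$$
Lemma 3, with $L=N$, proves (a). ∎

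## Appendix G: Proof of Theorem 3

Let $X$ have independent coordinates, with $\operatorname{Var}X_1=v=(q-\epsilon/2)\lambda$ and $\operatorname{Var}X_i=s^2$ for $i\ge2$. Take
$$z_1=X_1+s^{-2}\sum_{i=2}^qX_i+n_1,\qquad z_i=s^{-2}X_i+n_i\quad(2\le i\le q),$$
where each noise has variance $s^2$. The other sensors have $H_k=0$. The first $q$ observation vectors are linearly independent, so their matrices $M_k$ are too.

Let $s\to0$. The error in $X_2,\dots,X_q$ tends to zero under every configuration. For $X_1$ there are three cases.

- If sensors $1,\dots,q$ are all on, then $z_1-\sum_{i\ge2}z_i$ estimates $X_1$ with error $qs^2\to0$.
- If sensor $1$ is off, the error is $v$.
- If sensor $1$ is on and some sensor $i\in\{2,\dots,q\}$ is off, then $z_1$ contains an independent term of variance $s^{-2}$ that no other active sensor sees. The error is at least $(1/v+s^2)^{-1}\to v$.

Let $\mathcal A$ be the set of configurations with sensors $1,\dots,q$ all on. For small $s$, two facts follow.

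First, switching off all of these $q$ sensors strictly lowers $h$. Hence $\mathcal A$ contains no minimizer, and $\pi_\beta(\mathcal A)\le1/2$.

Second, every single switch out of $\mathcal A$ raises $h$ by at least $(q-1-\epsilon)\lambda$. The configuration $\{1,\dots,q\}$ has the least energy in $\mathcal A$, so this proves the barrier claim.

The chance of leaving $\mathcal A$ in one step is at most $e^{-(q-1-\epsilon)\beta\lambda}$. Using $\mathbb 1_{\mathcal A}$ as a test function, the spectral gap is at most this number divided by $1-\pi_\beta(\mathcal A)$. ∎

## Appendix H: Proof of Theorem 4

The bound on $t_{\rm rel}$ follows from Theorem 2(a). Write $\pi=\pi_\beta$ and $\mathrm{OPT}=\mathrm{OPT}(\bar N)$.

Comparing $\pi$ with the law proportional to $N^{-|B|}$ gives $\mathcal H(\pi)\le\bar N\ln N+1\le\bar N\ln(eN)$. Also $\beta\,\mathbb E_\pi h-\mathcal H(\pi)=-\ln Z_\beta\le\beta\min_Bh(B)$. Hence every law $\nu$ satisfies
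$$\mathbb E_\pi f+\lambda\bar N\le\mathbb E_\nu f+\lambda\,\mathbb E_\nu|B|+\epsilon\lambda\bar N/8. \tag{13}$$
Taking $\nu$ optimal gives $\mathbb E_\pi f\le\mathrm{OPT}+\epsilon\lambda\bar N/8$.

Next draw $B$ from the optimal law, and round $B/2$ by Lemma 4. The result has mean error at most $2\,\mathrm{OPT}$, and mean size at most $\bar N/2+q\le3\bar N/4$. Use its law in (13). Since $\mathbb E_\pi f\ge\mathrm{OPT}$ and $\epsilon\le1$, we get $\lambda\bar N/8\le\mathrm{OPT}$. The error bound follows.

Finally, hold $\beta\lambda$ fixed and vary $\beta$. The mean size is continuous in $\beta$. As $\beta\to0$ it tends to $N/(1+e^{\beta\lambda})<1$. If all $H_k\ne0$, the term $t=1$ of (1) shows that the all-on configuration is the unique minimizer of $f$. The mean size then tends to $N$ as $\beta\to\infty$. ∎

## Appendix I: Proof of Theorem 5

Put $u=1+t$. By Theorem 2(a), the relaxation time at $\beta(t)$ is at most $N^{Cq}u^{1/4}$. Let
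$$m=\Big\lceil N^{Cq}u^{1/4}\big(N+(1+\beta_0\Delta)\ln u\big)\Big\rceil .$$
By (2), $m$ steps at the fixed value $\beta(t)$ bring any start within distance $1/u$ of $\pi_{\beta(t)}$.

Suppose $m\le t/2$. During the last $m$ steps of Algorithm 2, the inverse temperature is within $2\beta_0m/u$ of $\beta(t)$. Each update probability is $\Delta/4$-Lipschitz in $\beta$. Coupling these steps with the fixed-temperature chain gives
$$d_V\big(\text{law of }B(t),\pi_{\beta(t)}\big)\le\frac1u+\frac{\beta_0\Delta m^2}{2u}\le\frac{(4+\beta_0\Delta)m^2}u .$$
If $m>t/2$, the last expression exceeds $1$, so the bound still holds. Substituting the value of $m$ proves the first claim.

For the second claim, choose $\epsilon\in(0,1)$ with $\gamma=(q-1-\epsilon)\beta_0\lambda>1$. Use the network of Appendix G, and start in $\mathcal A$. At time $t\ge1$, the chance of leaving $\mathcal A$ is at most $(1+t)^{-\gamma}$. These numbers are less than $1$ and summable. With positive probability the chain therefore stays forever in $\mathcal A$, which contains no minimizer. ∎
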